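\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\eps{\varepsilon}

\title{A short proof of the heavy-traffic limit\\ of the $M^X/\text{semi-Markov}/1$ queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the single-server queue with batch Poisson arrivals, semi-Markov services on a finite irreducible set of types, and an exceptional first service in each busy period. Abhishek, Boon and N\'u\~nez-Queija showed that its scaled stationary queue length is asymptotically exponential in heavy traffic. We give a short, elementary proof of their theorem, including their formula for the parameter. After the queue length is shifted by a constant that depends on the customer type, the limit follows from one scalar balance identity. We assume finite second moments for batch sizes and regular services, finite means for exceptional services, and that the queue can grow arbitrarily long from every empty state. The positivity condition in the original theorem turns out to hold automatically.
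\end{abstract}

\section{Introduction}
Consecutive service times are often correlated, and a customer who finds the server idle is often served differently from one who has to wait. Both effects occur, for instance, when vehicles on a minor road wait for gaps in a priority stream. Abhishek, Boon and N\'u\~nez-Queija \cite{ABN} capture them in an $M^X/SM/1$ queue with exceptional first service, extending the model of \cite{ABBN}. Their main theorem states that, as the load $\rho$ increases to one, the scaled stationary queue length $(1-\rho)X$ at departures converges to an exponential random variable with an explicit mean. They solve a linear system for the generating functions by Cramer's rule and expand the determinants in the numerator and the denominator to second order. The purpose of this paper is to give a simpler proof.

Exponential limits for modulated queues have a long history. Asmussen \cite{Asmussen} obtains reflected Brownian motion as the heavy-traffic (HT) limit of block-structured Markov chains, and from it an approximation of the stationary distribution. Kimura and Masuyama \cite{KM} study such chains with characteristic functions. G.~Falin and A.~Falin \cite{Falin} and Dimitrov \cite{Dimitrov} treat modulated $M/G/1$ queues with transforms and matrix calculations. Closest to our argument is the transform method of Hurtado-Lange and Maguluri \cite{HM}, surveyed in \cite{Survey}, which sets the stationary drift of an exponential test function to zero. Mou and Maguluri \cite{MM} extend it to Markovian arrivals by a multi-step drift and mixing estimates. Hurtado-Lange and Grosof \cite{HG} give the most direct treatment of modulation that we know. They use a covariance formula, a Poisson equation for the drift, and a further Poisson equation for a function built from the first solution. They allow countably many environment states and obtain convergence rates, but their services are exponential and their environment does not react to the queue. In the present model the type process changes its law whenever the system empties. The usual identity for the unused service then has terms of either sign, and no longer bounds the probability of an empty system.

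Our proof adds to the queue length a constant that depends on the type of the next customer. These constants can be read off from the formula in \cite{ABN}. They make the drift of order $1-\rho$ in every nonempty state, which has two consequences. First, a convexity inequality gives $\P(X=0)=O(1-\rho)$. Second, the test function $e^{-x}-1+x$, which is flat at the origin, yields the limit without any evaluation of boundary terms. There is no system of transforms to solve, no expansion of a determinant or eigenvalue in $1-\rho$, no second Poisson equation and no process limit.

The ingredients are not new. The shift is a version of the classical martingale correction by the Poisson equation, and Lo and Wade \cite{LW} use such a shift to classify random walks on a half strip. Test functions with zero slope at the boundary are familiar from Stein's method for queues, see Gaunt and Walton \cite{GW}, and the convexity inequality is the one behind Tanaka's formula. Our contribution is to combine them into a short, complete proof for this model.

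Section~\ref{sec:model} gives the model and the assumptions. Section~\ref{sec:stat} derives exact identities for a fixed load. In Section~\ref{sec:ht} we let $\rho\uparrow1$ and arrive at Theorem~\ref{thm}, and Section~\ref{sec:ex} works out an example.

\section{Model description}\label{sec:model}
Batches arrive according to a Poisson process with rate $\lambda$, and their sizes are independent copies of $B\geq1$. The $n$th customer has a type $J_n\in\{1,\dots,N\}$ and leaves $X_n$ customers behind. Given the past, the joint law of its service time and the next type $J_{n+1}$ depends only on $J_n$ and on whether $X_{n-1}\geq1$ (a regular service) or $X_{n-1}=0$ (an exceptional service). This pair is drawn independently of the further arrivals. If $A_n$ customers arrive during the service, then
\begin{equation}\label{rec}
X_n=\begin{cases}X_{n-1}-1+A_n,& X_{n-1}\geq1,\\ B_n-1+A_n,& X_{n-1}=0,\end{cases}
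\end{equation}
where $B_n$ is the size of the batch that opens the busy period. Thus $(X_n,J_{n+1})$ is a Markov chain.

We write $(X,J)=(X_0,J_1)$, $(X',J')=(X_1,J_2)$ and $A=A_1$. The law of $(A,J')$ is the same from all states $(x,i)$ with $x\geq1$, and we denote it by $\P_i$. The law of the chain started in $(0,i)$ is $\P_i^*$. Put
\[
P_{ij}=\P_i(J'=j),\qquad \alpha_{ij}=\E_i[A1_{\{J'=j\}}],\qquad \hat\alpha_{ij}=\E_i[A^21_{\{J'=j\}}],\qquad \alpha_i=\E_i[A].
\]
The matrix $P$ is irreducible, with stationary distribution $\pi$. With $\E_\pi=\sum_i\pi_i\E_i$, let
\[
\rho=\E_\pi[A],\qquad \eps=1-\rho,\qquad \hat\alpha=\E_\pi[A^2].
\]

As in the theorem of \cite{ABN}, we take $\E[B^2]$ and all $\hat\alpha_{ij}$ to be finite. Two further assumptions are implicit there. Exceptional services have finite means, and from each state $(0,i)$ the queue can reach arbitrarily high levels. The latter holds if the chain is irreducible, and also if exceptional service times are positive. It cannot be dropped: with single arrivals and exceptional services of length zero, $X\equiv0$ is stationary at every load.

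For $\rho<1$ the chain has a stationary distribution.\footnote{This is the classical drift condition. If $g_i-\sum_jP_{ij}g_j=\alpha_i-\rho$, then $x+g_i$ has drift $-\eps$ for $x\geq1$ and finite drift for $x=0$, so Foster's criterion applies.} We fix any one, and $\P$ and $\E$ refer to the stationary chain.

\paragraph{The constants in the limit.} Let $\gamma_k=\E[A\mid J'=k,\,X\geq1]$, and let $d_1,q_2,\dots,q_N$ be the cofactors of the first row of
\begin{equation}\label{matrix}
\begin{bmatrix}
1-\alpha_1&-P_{12}&\dots&-P_{1N}\\
1-\alpha_2&1-P_{22}&\dots&-P_{2N}\\
\vdots&\vdots&\ddots&\vdots\\
1-\alpha_N&-P_{N2}&\dots&1-P_{NN}
\end{bmatrix}.
\end{equation}
These are the constants of \cite{ABN}. We have $d_1\neq0$, because a proper principal submatrix of an irreducible stochastic matrix has spectral radius less than one. For $N=1$, read $d_1=1$.

\paragraph{The HT regime.} The basic case is that $\rho\uparrow1$ by increasing $\lambda$. We also allow the batch and service distributions to vary, with $P$ fixed, provided that the assumptions above hold uniformly in the following sense.
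\begin{itemize}
\item[(H1)] For each $i$, the variables $A^2$ under $\P_i$ and $X'$ under $\P_i^*$ are uniformly integrable as $\rho$ varies.
\item[(H2)] For each $i$ and $K$ there is an $n$ with $\liminf_{\rho\uparrow1}\P_i^*(X_n>K)>0$.
\end{itemize}
Both conditions are automatic in the basic case. Indeed, $A$ is stochastically increasing in $\lambda$, and the moments in (H1) are still finite at the critical rate. For (H2), fix a possible path from $(0,i)$ to a level above $K$. Its probability is a positive continuous function of $\lambda\in(0,\infty)$.

\section{Stationary queue length analysis}\label{sec:stat}

\subsection{The shifted queue length}
Define $h_1=0$ and $h_k=q_k/d_1$ for $k\geq2$, and let
\[
Y_n=X_n+h_{J_{n+1}},\qquad Y=Y_0,\qquad Y'=Y_1,\qquad D=Y'-Y.
\]
For a regular service, \eqref{rec} gives
\begin{equation}\label{step}
D+h_J=A-1+h_{J'},
\end{equation}
so that $\E_i[D]=\alpha_i-1+\sum_kP_{ik}h_k-h_i$. This is $-1/d_1$ times the inner product of row $i$ of \eqref{matrix} with the cofactors of the first row, and hence it vanishes for $i\geq2$. Moreover $\E_\pi[D]=\rho-1$, since $J$ and $J'$ both have law $\pi$ under $\E_\pi$. Therefore
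\begin{equation}\label{drift}
\E_1[D]=-\eps/\pi_1,\qquad \E_i[D]=0\quad(i\geq2).
\end{equation}

Now square \eqref{step} and apply $\E_\pi$. The terms $h_J^2$ and $h_{J'}^2$ cancel, and $\E_\pi[Dh_J]=0$ by \eqref{drift} and $h_1=0$. What remains is
\begin{align}
\tfrac12\E_\pi[D^2]&=\tfrac12\E_\pi[(A-1)^2]+\E_\pi[(A-1)h_{J'}]\nonumber\\
&=\frac{\hat\alpha-1}{2}+\eps-\frac1{d_1}\sum_{k=2}^N\Big(\pi_k-\sum_{i=1}^N\pi_i\alpha_{ik}\Big)q_k.\label{var}
\end{align}

\subsection{A balance identity}
The mean of $X$ may be infinite, so we use stationarity in the following form:
\begin{equation}\label{zero}
\text{if $U$ and $V$ have the same law and $\E|V-U|<\infty$, then $\E[V-U]=0$.}
\end{equation}
To see this, truncate $U$ and $V$ at $\pm K$. The difference of the truncated variables has mean zero and is dominated by $|V-U|$, so we may let $K\to\infty$.

In particular $\E[D]=0$. Let $\theta\geq0$ and $\psi(x)=e^{-x}-1+x$. Adding $\theta\E[D]=0$ to $\E[e^{-\theta Y'}-e^{-\theta Y}]=0$, we obtain
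\begin{equation}\label{balance}
\E\Big[\theta D\,(1-e^{-\theta Y})+e^{-\theta Y}\psi(\theta D)\Big]=0.
\end{equation}

\section{Heavy-traffic analysis}\label{sec:ht}
Fix $s\geq0$, and put $\theta=s\eps$ and $\Phi=\E[e^{-\theta X}]$. All $O$ and $o$ terms refer to $\rho\uparrow1$. By (H1) the $\alpha_i$ are bounded, so $|h_i|\leq c$ for a constant $c$ that does not depend on $\rho$. Consequently $|Y-X|\leq c$ and $D\geq-1-2c$, while $D^2$ under $\P_i$ and $D$ under $\P_i^*$ are uniformly integrable. In particular, $e^{-\theta Y}$ and $\E|D|$ stay bounded. We first make two estimates and then substitute them into \eqref{balance}.

\paragraph{The system is rarely empty.}
Let $Z_n=(Y_n-c)^+$. By convexity,
\[
Z_{n+1}-Z_n\geq(Y_{n+1}-Y_n)1_{\{Y_n>c\}}.
\]
Since $Y_n>c$ implies $X_n\geq1$, it follows from \eqref{drift} that the mean of $Z_n-Z_0$ is at least $-n\eps/\pi_1$ from every initial state. From the state $(0,i)$ we have more, namely $Z_0=0$ and $Z_n\geq1_{\{X_n>2c+1\}}$. By (H2) there are fixed $n$ and $\delta>0$ such that the mean of $Z_n-Z_0$ from this state is at least $\delta$ for all $\rho$ close to one. Averaging over the stationary initial state and using \eqref{zero},
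\[
0=\E[Z_n-Z_0]\geq\delta\,\P(X=0,J=i)-n\eps/\pi_1.
\]
This applies to each $i$, so
\begin{equation}\label{empty}
\P(X=0)=O(\eps).
\end{equation}

\paragraph{The type decouples from the queue length.}
Let $w_i(s)=\E[e^{-\theta Y}1_{\{J=i,\,X\geq1\}}]$. Stationarity, \eqref{empty} and the bound $|e^{-\theta Y'}-e^{-\theta Y}|\leq\theta e^{\theta c}|D|$ give
\[
w_j(s)=\E[e^{-\theta Y'}1_{\{J'=j\}}]+O(\eps)=\E[e^{-\theta Y}1_{\{J'=j\}}]+O(\eps)=\sum_iw_i(s)P_{ij}+O(\eps).
\]
Also $\sum_iw_i(s)=\Phi+O(\eps)$. The linear map $u\mapsto(u-uP,\sum_iu_i)$ thus sends $w(s)-\Phi\pi$ to a vector of size $O(\eps)$. This map is injective because $P$ is irreducible, and so
\begin{equation}\label{dec}
w_i(s)=\pi_i\Phi+O(\eps).
\end{equation}
For $s=0$ this reads $w_i(0)=\pi_i+O(\eps)$, whence
\[
\gamma_k=\frac{\sum_iw_i(0)\alpha_{ik}}{\sum_iw_i(0)P_{ik}}=\frac1{\pi_k}\sum_i\pi_i\alpha_{ik}+O(\eps).
\]
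In the basic case $\alpha_{ik}$, $\hat\alpha$ and $q_k$ are polynomials in $\lambda$, so $\hat\alpha$, $\gamma_k$ and $q_k$ have limits $\bar{\hat\alpha}$, $\bar\gamma_k$ and $\bar q_k$. In general we assume, as in \cite{ABN}, that these limits exist. Then \eqref{var} shows that
\begin{equation}\label{m}
\tfrac12\E_\pi[D^2]\longrightarrow m:=\frac{\bar{\hat\alpha}-1}{2}-\frac1{d_1}\sum_{k=2}^N\pi_k(1-\bar\gamma_k)\bar q_k.
\end{equation}
Given the service time and both types, $A$ is compound Poisson with $B\geq1$, so its conditional variance is at least its conditional mean. By \eqref{step}, $\E_\pi[D^2]\geq\E_\pi[A]=\rho$, and hence $m\geq\frac12$.

\paragraph{Passing to the limit.}
Let $s>0$. For $x\geq-1$, Taylor's formula gives
\[
0\leq\psi(x)\leq|x|\min(1,|x|),\qquad |\psi(x)-\tfrac12x^2|\leq x^2\min(1,|x|).
\]
For small $\eps$ we may take $x=\theta D$, and uniform integrability yields
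\[
\E_i^*[\psi(\theta D)]=o(\eps),\qquad \E_i[\psi(\theta D)]=\tfrac12\theta^2\E_i[D^2]+o(\eps^2).
\]
We split the expectation in \eqref{balance} according to the state. On $\{X=0\}$ we have $|Y|\leq c$, so $1-e^{-\theta Y}=O(\eps)$ and the integrand has conditional mean $o(\eps)$. By \eqref{empty}, this event contributes $o(\eps^2)$. Given $J=i$ and $X\geq1$, the step $D$ is independent of $Y$. Thus \eqref{balance} becomes
\[
\sum_i\Big(\theta\,\E_i[D]\,\big(w_i(0)-w_i(s)\big)+\tfrac12\theta^2\,\E_i[D^2]\,w_i(s)\Big)=o(\eps^2).
\]
Substituting \eqref{drift}, \eqref{dec} and \eqref{m}, and dividing by $\theta\eps=s\eps^2$, we find
\[
-(1-\Phi)+sm\,\Phi=o(1).
\]
Hence $\Phi\to1/(1+sm)$. Together with the continuity theorem for Laplace transforms, this proves Theorem~1 of \cite{ABN} in the following form.

\begin{theorem}\label{thm}
Consider the queue of Section~\ref{sec:model}, in which $\E[B^2]$, all $\hat\alpha_{ij}$ and the mean exceptional service times are finite, and arbitrarily high levels can be reached from every empty state. Let $\rho\uparrow1$, either by increasing $\lambda$, or along any family with fixed $P$ that satisfies {\rm(H1)} and {\rm(H2)} and for which $\hat\alpha$, $\gamma_k$ and $q_k$ converge. Then, for all $s\geq0$,
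\[
\lim_{\rho\uparrow1}\E[e^{-s(1-\rho)X}]=\frac1{1+sm},\qquad
m=\frac{\bar{\hat\alpha}-1}{2}-\frac1{d_1}\sum_{k=2}^N\pi_k(1-\bar\gamma_k)\bar q_k\ \geq\ \frac12 .
\]
Thus $(1-\rho)X$ converges in distribution to an exponential random variable with rate $\eta=1/m$.
\end{theorem}

\begin{remark}
By \eqref{empty} and \eqref{dec}, we also have $\E[e^{-s(1-\rho)X}1_{\{J=i\}}]\to\pi_i/(1+sm)$. This recovers the joint limit found in \cite{ABN}, in which the type has law $\pi$ and is independent of the scaled queue length.
\end{remark}

\begin{remark}
In \cite{ABN} the inequality $m>0$ is a hypothesis, whereas here it is a conclusion. The expansions there also involve second moments of the exceptional services and third-order remainders, although the statement does not assume the corresponding moments. The proof above uses neither.
\end{remark}

\section{Numerical example}\label{sec:ex}
We finish with an example that checks the constant and shows why \eqref{empty} needs its own argument. Take $N=2$, single arrivals and $P_{11}=P_{22}=0.9$. Regular services are exponential and independent of the next type, with mean $1/2$ for type 1 and $3/2$ for type 2. An exceptional service has mean $1$, possibly infinite variance, and always switches the type. Then $\pi=(\frac12,\frac12)$, $\rho=\lambda$, $d_1=0.1$ and $h_2=15\rho-10$.

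We find $\bar{\hat\alpha}=3.5$, $\bar\gamma_2=1.4$ and $\bar q_2=0.5$, so Theorem~\ref{thm} gives $m=\frac54+1=\frac94$. A direct calculation from \eqref{step} gives $\E_1[D^2]\to3$ and $\E_2[D^2]\to6$, in agreement with \eqref{m}.

The identity $\E[D]=0$, which in the ordinary $M/G/1$ queue gives $\P(X=0)=1-\rho$, here reads
\[
(16\rho-10)\,\P(X=0,J=1)-(14\rho-10)\,\P(X=0,J=2)=2(1-\rho)\,\P(X\geq1,J=1).
\]
The coefficients on the left tend to $6$ and $-4$, so this identity alone does not force either probability to be small. Passing from $Y$ to $(Y-c)^+$ removes the negative drift at the boundary, and shows that both are $O(1-\rho)$.

\end{document}
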